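\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Example}{Example}

\title{A sorting proof of the flow shop structure of preemptive schedules
on identical machines when completion times follow release dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with preemptive scheduling on identical parallel machines,
the jobs being numbered by release date. A theorem of Prot,
Bellenguez-Morineau and Lahlou states that a schedule which completes the jobs
in this order can be replaced, without increasing any completion time, by a
non-delay schedule with a permutation flow shop structure. We prove this by
sorting first the jobs running at each instant, and then the contents of each
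machine. Three set inclusions and one minimization replace the induction and
the exchanges of the original proof. The original statement adds that the new
completion times are again ordered. We show that this clause is false in
general. It holds for the times at which the jobs leave the flow shop, and it
holds as stated if the processing times are ordered like the release dates or
if the given schedule is Pareto-optimal.
\end{abstract}

\section{Introduction}

\subsection{Definition of the problem}

Jobs $1,\dots,n$ are to be scheduled on identical machines $M_1,\dots,M_m$.
Job $j$ needs $p_j>0$ units of processing and is released at time $r_j$. The
data are real numbers, and throughout the paper
\[
0\le r_1\le r_2\le\dots\le r_n .
\]
A schedule gives each job $j$ finitely many intervals of the form $[t,t')$,
with $t\ge r_j$, each on one machine, of total length $p_j$. Intervals of the
same job are disjoint, and so are intervals on the same machine. The completion
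time $C_j$ is the end of the last interval of $j$. Minimizing a regular, that
is non-decreasing, criterion $f(C_1,\dots,C_n)$ is the problem $P|pmtn,r_j|f$.

\subsection{Related works}

For equal processing times and $f=\sum C_j$, \citet{BBCDKS07} show that in some
optimal schedule every job visits the machines in the order $M_m,\dots,M_1$ and
every machine takes the jobs in the order $1,\dots,n$. They call such schedules
normal and describe them by $O(nm)$ linear constraints. \citet[Theorem~1]{PBL13}
extend this structure, under the name Permutation Flow Shop-like (PFS-like), to
arbitrary processing times, provided that the completion times are ordered like
the release dates. That theorem is our subject.

Both proofs exchange work between two jobs at a time. \citet{BBCDKS07} control
the exchanges by a lexicographic potential and then derive the structure by a
case analysis. They also need a flow argument for integer data, and an
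auxiliary class of schedules for real data. \citet{PBL13} use an induction on
the jobs with two invariants. Each stage is a sequence of exchanges and machine
reassignments, whose number is not bounded in the proof. Related exchanges
define the canonical schedules of \citet{KP01}, which \citet{MZ26} construct
for arbitrary time windows with a minimum cost flow and a greedy rule.

Our argument comes from the ``non-messing-up'' theorem: if the columns of a
matrix are sorted, they remain so when the rows are sorted. See \citet{GK72},
\citet{T07} for its history, and \citet{EWD} for a proof by counting the
entries below a threshold. We adapt this counting idea and do not invoke the
theorem itself.

\subsection{Contribution of the paper}

In section~\ref{sec:structure} we prove that a schedule with
$C_1\le\dots\le C_n$ is dominated, job by job, by a non-delay PFS-like schedule.
We read the Gantt chart as a matrix and label the idle periods so that they can
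be sorted along with the jobs. The whole flow shop structure then appears at
once. There is no induction, no exchange between jobs and no termination
argument. The only outside fact needed is that a continuous function has a
minimum on a non-empty compact set. The linear constraints that we use, and the
idea of minimizing integrals of time over a compact set of schedules, are taken
from \citet{BBCDKS07}.

\citet{PBL13} also assert that the new completion times are ordered. This
clause has to be corrected, and Theorem~\ref{th:main} proves it for the times
that serve as completion times in their linear program.
Section~\ref{sec:order} gives counterexamples to the literal clause, and proves
it when $p_1\le\dots\le p_n$ or when the given schedule is Pareto-optimal.
Section~\ref{sec:criteria} checks that the corrected theorem still justifies
their formulation. The main proof depends on neither of these two sections.

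\section{A dominant structure}\label{sec:structure}

We use the terminology of \citet{PBL13}. A \emph{piece} is a maximal interval
during which one machine processes one job. A schedule is \emph{non-delay} if,
whenever a machine is idle, every released and uncompleted job is running; in
other words, no work can be moved to an earlier idle period. It is
\emph{vertically ordered} if, at each instant, the running jobs $j_1<\dots<j_q$
are on $M_1,\dots,M_q$ respectively.

\begin{Def}
A schedule is \emph{PFS-like} if it is vertically ordered, each job has at most
one piece on each machine, and all machines follow a common job order.
\end{Def}

Fix deadlines $d_1\le\dots\le d_n$, and call a schedule \emph{admissible} if it
completes every job $j$ by time $d_j$.

\begin{Def}
A \emph{timetable} is a family of real numbers $s_j^l,e_j^l$
($1\le j\le n$, $1\le l\le m$) such that
\begin{align}
& r_j\le s_j^m\le e_j^m\le s_j^{m-1}\le e_j^{m-1}\le\dots\le s_j^1\le e_j^1\le d_j
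   &&\text{for all } j, \label{eq:job}\\
& e_j^l\le s_{j+1}^l &&\text{for all } j<n \text{ and all } l, \label{eq:machine}\\
& \textstyle\sum_{l}\,(e_j^l-s_j^l)=p_j &&\text{for all } j. \label{eq:work}
\end{align}
We call $e_j^1$ the \emph{exit time} of job $j$.
\end{Def}

A timetable is viewed as the schedule that runs $j$ on $M_l$ during the
possibly empty interval $[s_j^l,e_j^l)$. This schedule is admissible, and each
machine takes the jobs in the order $1,\dots,n$, with at most one piece per
job. So a timetable is PFS-like as soon as it is vertically ordered.

Here is the main result. The setting of \citet{PBL13}, a schedule with
$C_1\le\dots\le C_n$, is obtained by taking $d_j=C_j$.

\begin{Theorem}\label{th:main}
Let $r_1\le\dots\le r_n$ and $d_1\le\dots\le d_n$. If an admissible schedule
exists, then some timetable $S'$ is a non-delay PFS-like schedule. Its
completion times $C'_j$ and its exit times satisfy
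\[
C'_j\le e_j^1\le d_j\quad\text{for all } j,
\qquad\text{and}\qquad e_1^1\le e_2^1\le\dots\le e_n^1 .
\]
\end{Theorem}

\begin{proof}
The displayed inequalities hold for every timetable, by \eqref{eq:job} and
\eqref{eq:machine}. For a schedule $T$, let $\Phi(T)$ be the sum of
$\int_I t\,dt$ over all its pieces $I$. We first prove:
\begin{quote}
$(*)$ For every admissible schedule $T$ there is a timetable $T^*$ with
$\Phi(T^*)\le\Phi(T)$, which is vertically ordered if equality holds.
\end{quote}

\noindent\textbf{Sorting step.}
At each instant, reassign the running jobs to the machines so that $T$ is
vertically ordered. This changes neither $\Phi$ nor the completion times. Let
$k(t)$ be the number of jobs released by time $t$; these are the jobs
$1,\dots,k(t)$. For $t\in[0,d_n)$, give machine $M_l$ the label
\[
a_l(t)=\begin{cases}
j & \text{if $M_l$ runs job $j$ at time $t$,}\\
k(t)+\frac12 & \text{if $M_l$ is idle at time $t$.}
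\end{cases}
\]
Thus $a_l(t)\le k(t)+\frac12$ in both cases. On each machine, cut $[0,d_n)$
into finitely many blocks of constant label and \emph{sort the blocks by
label}, keeping blocks of equal label in their original order. Call the result
$T^*$. On $M_l$, job $j$ now occupies $[s_j^l,e_j^l)$, where
\[
s_j^l=\bigl|\{a_l<j\}\bigr|,\qquad e_j^l=\bigl|\{a_l\le j\}\bigr|,
\]
and $|\cdot|$ is the total length of a subset of $[0,d_n)$. Conditions
\eqref{eq:machine} and \eqref{eq:work} are immediate, as is $s_j^l\le e_j^l$.
The rest of \eqref{eq:job} follows by taking lengths in three inclusions:
\begin{itemize}
\item $[0,r_j)\subseteq\{a_m<j\}$, because $k(t)\le j-1$ when $t<r_j$.
\item $\{a_{l+1}\le j\}\subseteq\{a_l<j\}$ for $l<m$, because by vertical order
either $a_l(t)<a_{l+1}(t)$, or both machines are idle and have the same
non-integer label.
\item $\{a_1\le j\}\subseteq[0,d_j)$, because from time $d_j$ on, the jobs
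$1,\dots,j$ are all released and completed, so that every label exceeds $j$.
\end{itemize}
Hence $T^*$ is a timetable.

In $T$, no block preceding an idle block has a larger label, since $k$ is
non-decreasing. So the sort moves no idle block to the left. The integrals of
$t$ over the idle blocks add up to $md_n^2/2-\Phi$. Therefore
$\Phi(T^*)\le\Phi(T)$, with equality only if no idle block moves. In that case
the busy machines at each instant are the same as in $T$, namely
$M_1,\dots,M_q$ for some $q$. They carry increasing jobs: if $T^*$ runs $i$ on
$M_l$ and $j$ on $M_{l+1}$ at time $t$, then $s_i^l\le t<e_j^{l+1}\le s_j^l$,
so $i<j$. This proves $(*)$.

\medskip
\noindent\textbf{Minimization step.}
The timetables form a closed and bounded subset of $\mathbb R^{2nm}$, which is
non-empty by $(*)$. On this set
$\Phi=\frac12\sum_{j,l}\bigl((e_j^l)^2-(s_j^l)^2\bigr)$ is continuous, so it
has a minimizer $F$. By $(*)$, $F$ minimizes $\Phi$ among all admissible
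schedules. Let $S'=F^*$. Then $\Phi(S')=\Phi(F)$, so $S'$ is vertically
ordered, hence PFS-like.

Suppose that $S'$ leaves a machine idle at time $t$ while a released job is not
running at $t$ but runs at some time $t'>t$. For small $\varepsilon>0$, move the
work of this job in $[t',t'+\varepsilon)$ to the idle machine in
$[t,t+\varepsilon)$. The schedule remains admissible and $\Phi$ decreases by
$\varepsilon(t'-t)$, a contradiction. So $S'$ is non-delay.
\end{proof}

\section{Ordering the completion times}\label{sec:order}

Starting from a schedule $S$ with $C_1\le\dots\le C_n$, Theorem~1 of
\citet{PBL13} asks for a non-delay PFS-like schedule with $C'_j\le C_j$ for all
$j$ and, in addition,
\begin{equation}\label{eq:order}
C'_1\le C'_2\le\dots\le C'_n .
\end{equation}
Their linear program defines the completion time of a job as the end of its
possibly empty interval on $M_1$, which is our exit time. With that convention,
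Theorem~\ref{th:main} gives the entire statement. With the ordinary meaning of
completion time, \eqref{eq:order} cannot always be achieved.

\begin{Example}
Let $m=2$, $r=(0,1)$ and $p=(3,1)$. There is a schedule with $C=(3,4)$, but
every non-delay schedule has $C'=(3,2)$.
\end{Example}

The next example shows that it does not help to assume that $S$ is non-delay,
nor to drop this requirement on $S'$.

\begin{Example}\label{ex:four}
Let $m=2$, $r=(0,0,0,0)$ and $p=(3,1,2,2)$. The schedule $S$ of
Figure~\ref{fig:sort} is non-delay and vertically ordered, with $C=(3,3,4,4)$.
Suppose that $S'$ is PFS-like, with $C'_j\le C_j$ for all $j$ and
$C'_1\le C'_2$. Job~1 runs throughout $[0,3)$, and on $M_1$ by vertical order.
So job~2 ends on $M_2$ at time $3$ exactly. The total work is $8$, so jobs 3 and
4 both run throughout $[3,4)$, with job~4 on $M_2$. The other unit of job~4 is
processed before time $3$, hence on $M_2$ and before the end of job~2. Thus
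job~4 has two pieces on $M_2$, a contradiction.
\end{Example}

\begin{figure}[htbp]
\[
\begin{array}{r|c|c|c|c|}
\cline{2-5}
M_1&1&1&1&3\\ \cline{2-5}
M_2&3&4&2&4\\ \cline{2-5}
\end{array}
\qquad\longrightarrow\qquad
\begin{array}{r|c|c|c|c|}
\cline{2-5}
M_1&1&1&1&3\\ \cline{2-5}
M_2&2&3&4&4\\ \cline{2-5}
\end{array}
\]
\caption{The schedule $S$ of Example~\ref{ex:four} and the sorted schedule
$S^*$, in unit time slots. The completion times of $S^*$ are $(3,1,4,4)$ and
its exit times are $(3,3,4,4)$.}
\label{fig:sort}
\end{figure}

The literal statement is nevertheless true in two important cases. Vectors are
compared componentwise, and $S$ is \emph{Pareto-optimal} if no schedule has
completion times $C'\le C$ with $C'\ne C$. For instance, an optimal schedule
for a strictly increasing criterion is Pareto-optimal. The second case below
covers all the problems listed in Theorem~3 of \citet{PBL13}.

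\begin{Theorem}\label{th:order}
Let $r_1\le\dots\le r_n$, and let $S$ be a schedule with $C_1\le\dots\le C_n$.
There is a non-delay PFS-like schedule $S'$ satisfying $C'\le C$ and
\eqref{eq:order} in each of the following cases:
\begin{enumerate}
\item $S$ is Pareto-optimal;
\item $p_1\le\dots\le p_n$.
\end{enumerate}
\end{Theorem}

\begin{proof}
1. Theorem~\ref{th:main} with $d=C$ gives $C'\le C$, hence $C'=C$.

2. Call a vector $z$ \emph{feasible} if some schedule completes every job $j$
by time $z_j$. We first show that sorting a feasible vector keeps it feasible,
by the interchange that \citet{PBL13} use for their Theorem~3. Let $j<k$ and
$z_j>z_k$. In a schedule meeting $z$, let $X$ be the set of times when $j$ runs
and $k$ does not, and $Y$ the set of times when $k$ runs and $j$ does not. Then
$|X|\le|Y|$, as $p_j\le p_k$. Give the earliest $|X|$ units of $X\cup Y$ to $j$
and the rest to $k$. Release dates are respected, because $r_j\le r_k$ and the
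part of $X\cup Y$ before $r_k$ lies in $X$, so that it goes to $j$. Job $j$ now
ends by $z_k$, because $Y\subseteq[0,z_k)$ and $|Y|\ge|X|$, and job $k$ ends by
$z_j$. So $z_j$ and $z_k$ can be swapped, and finitely many such swaps sort $z$.

Among the timetables for $d=C$, take one with the least sum of exit times, and
let $x\le C$ be its vector of exit times. It is non-decreasing and feasible, so
Theorem~\ref{th:main} with $d=x$ gives a non-delay PFS-like schedule $S'$ with
$C'\le x$. Let $y$ be $C'$ sorted in non-decreasing order. Then $y$ is
feasible, and $y\le x$ since $C'_1,\dots,C'_j\le x_j$ for every $j$.
Theorem~\ref{th:main} with $d=y$ gives a timetable whose exit times are at most
$y$. By the choice of $x$, we get $\sum x_j\le\sum y_j=\sum C'_j$. Hence
$C'=x$, which is non-decreasing.
\end{proof}

\section{Consequences for regular criteria}\label{sec:criteria}

The dominance results of \citet{PBL13} do not need \eqref{eq:order}. By
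Theorem~\ref{th:main}, if $P|pmtn,r_j|f$ has an optimal schedule with
$C_1\le\dots\le C_n$, then it has an optimal schedule that is non-delay and
PFS-like. Without release dates this always applies, once the jobs are numbered
by their completion times in an optimal schedule. Their formulation with
$O(nm)$ variables and constraints is justified just as directly.

\begin{Theorem}
Let $f$ be regular, and suppose that $P|pmtn,r_j|f$ has an optimal schedule
with $C^*_1\le\dots\le C^*_n$. Then minimizing $f(e_1^1,\dots,e_n^1)$ subject
to \eqref{eq:job}--\eqref{eq:work}, with the upper bounds $d_j$ removed, yields
an optimal schedule.
\end{Theorem}

\begin{proof}
Every solution of the constraints is a schedule with $C_j\le e_j^1$, so its
cost is at most $f(e_1^1,\dots,e_n^1)$. Conversely, Theorem~\ref{th:main} with
$d=C^*$ gives a solution with $f(e_1^1,\dots,e_n^1)\le f(C^*)$.
\end{proof}

For rational data, this is a linear program of polynomial size when $f$ is a
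sum or a maximum of explicitly given non-decreasing convex piecewise linear
functions $f_j(C_j)$, such as the total weighted tardiness.

\section{Conclusion}

When release dates and deadlines are in the same order, two sorts turn any
admissible schedule on identical machines into a flow shop timetable. Sorting a
timetable that minimizes $\Phi$ gives, in addition, the vertical order and the
non-delay property. The exit times are always ordered, while the completion
times need not be.

Equal speeds are needed for the first sort, which moves jobs between machines,
and the theorem does not extend as it stands to uniform machines. With speeds
$2$ and $1$, two jobs of size $3$ released at time $0$ can both end at time
$2$. This requires both machines to be busy throughout $[0,2)$ and job~1 to use
both of them, which vertical order forbids.

\end{document}
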